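\documentclass[pdflatex,sn-mathphys-num]{sn-jnl}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{manyfoot}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\diag}{\mathop{\mathrm{diag}}}
\newcommand{\word}{\mathop{\mathrm{word}}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\CC}{\mathsf{CC}}
\newcommand{\polyL}{\mathsf{polyL}}
\begin{document}
\title[Accurate singular values with unbounded exponents]{Universality of tridiagonal matrices for accurate singular values over an unbounded exponent range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\abstract{The cost of computing singular values with high relative
  accuracy is studied for matrices whose elements are exact
  floating-point numbers with unbounded exponents, written in binary.
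  Demmel conjectured that in this model the determinant of a general,
  or even of a tridiagonal matrix cannot be computed accurately in
  polynomial time.  Tridiagonal matrices are shown here to be
  universal.  The magnitude of any division-free arithmetic formula
  is, up to a known power of two and a prescribed error, the smallest
  singular value of a tridiagonal matrix of polynomial order, with
  zeros or signed powers of two on the diagonal and ones next to it.
  Approximating that singular value within a factor of two is
  equivalent, in polynomial time, to computing accurately all singular
  values of matrices of any fixed bandwidth that admits tridiagonal
  ones, and, in quasi-polynomial time, to computing those of general
  matrices.  A deterministic polynomial-time algorithm for it would
  derandomize identity testing of formulas.  The parallel counterpart
  of Demmel's conjecture is proved conditionally.  With short
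  exponents the problem is in $\NC$.  With long exponents it is not,
  for general matrices unless comparator circuits can be evaluated in
  $\NC$, and for tridiagonal ones unless they can be evaluated in
  polylogarithmic space.  The conjecture itself remains open.}
\maketitle

\section{Introduction}\label{s:1}
A singular value is computed with high relative accuracy if its
leading digits are correct, however small it is.  Such accuracy is
attainable for bidiagonal~\cite{Demmel-Kahan-90} and
acyclic~\cite{Demmel-Gragg-93} matrices, and for many other structured
or well scaled ones~\cite{Demmel-et-al-99,Drmac-20}.  The working
precision of those methods does not have to grow with the range of
magnitudes of the elements.

Novakovi\'{c}~\cite{Novakovic-24} has taken up the smallest matrices
that are not acyclic, the general ones of order two, with the elements
regarded as exact floating-point numbers.  His Kogbetliantz-type
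method for the singular value decomposition (SVD) distinguishes the
patterns of zeros, evaluates the expression prone to cancellation in a
wider datatype, and keeps the critical quantities as
exponent-``mantissa'' pairs.  In the reported tests both singular
values are accurate over almost the whole exponent range for
triangular matrices, but over about half of it for general ones.  The
method is meant as a building block of an accurate and fully parallel
SVD of general matrices of any order.

This raises the question of what the exponent range costs when the
order $n$ grows.  If the exponents of the elements lie in $[-w,w]$, a
conventional method run with $O(n(w+\log n))$ extra bits is accurate.
But an exponent occupies only about $\lg w$ bits, so that cost is
exponential in the width of the exponent field.  Can the range be had
for the price of a wider exponent field alone, as it can for
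bidiagonal matrices?  Can it be had by a highly parallel method?

The setting for these questions is Demmel's \emph{long exponent
model}~\cite{Demmel-02} (see also~\cite{Demmel-et-al-08}), in which
the exponents are arbitrary integers and the cost is measured in bit
operations.  There, the singular values of matrices of a fixed order,
and of acyclic matrices of any order, can be computed accurately in
polynomial time.  Demmel~\cite[Sects.~6 and~7]{Demmel-02} conjectured
that this fails for general matrices.  He named the determinant of a
general, or even of a tridiagonal matrix as a computation that should
separate the long exponents from the short ones.

This work identifies the complexity of the tridiagonal problem, and
obtains a conditional separation of the two models for parallel
algorithms.  Let $\mathcal{T}$ be the set of matrices
\begin{equation}
  T(a_1,\ldots,a_n)=\begin{bmatrix}
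  a_1 & 1 & &\\
  1 & a_2 & \ddots &\\
  & \ddots & \ddots & 1\\
  & & 1 & a_n
  \end{bmatrix},\qquad
  a_i\in\{0\}\cup\{\pm 2^e:e\in\mathbb{Z}\}.
  \label{e:T}
\end{equation}
Their significands have a single bit.  The following is proved in the
long exponent model.
\begin{enumerate}
\item Any formula made of additions and multiplications of
  floating-point numbers can be converted in polynomial time into a
  matrix $T\in\mathcal{T}$.  After a known scaling, $\det T$ gives the
  value of the formula, and $\smin(T)$ its magnitude, with any
  prescribed absolute error $2^{-k}$, where $k$ is given in binary
  (Theorem~\ref{t:univ}).
\item Approximating $\smin(T)$ within a factor of two is
  polynomial-time equivalent to evaluating all such formulas
  accurately, and to computing accurately all singular values of
  matrices with any fixed positive number of diagonals on each side of
  the main one.  General matrices reduce to it in quasi-polynomial
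  time (Theorem~\ref{t:equiv}).  Thus, up to quasi-polynomial factors,
  the general and the tridiagonal version of Demmel's conjecture are
  the same.
\item A deterministic polynomial-time approximation of $\smin(T)$,
  even within a factor of $2^{2^n}$, would give such an algorithm for
  identity testing of formulas, and hence new circuit lower bounds
  (Theorem~\ref{t:seq}).
\item Approximating the smallest singular value is hard for the class
  $\CC$ of problems reducible to the evaluation of comparator
  circuits.  This holds under logarithmic-space reductions for general
  matrices, even when their singular values are well determined by the
  elements, and under polylogarithmic-space reductions for
  $\mathcal{T}$.  With short exponents the same problems are in $\NC$
  (Theorem~\ref{t:par}).
\end{enumerate}
No superpolynomial lower bound on the sequential time is proved, so
Demmel's conjecture is not settled.  Also, the results concern the
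dependence of the cost on the exponent range.  They do not exclude
efficient methods for one fixed datatype.

The closest earlier work lies in algebraic complexity.  Ben-Or and
Cleve~\cite{BenOr-Cleve-92} computed formulas by products of matrices
of order three.  Order two does not suffice for
that~\cite{Allender-Wang-16}, but Bringmann, Ikenmeyer, and
Zuiddam~\cite{Bringmann-et-al-18} proved that it suffices in the
limit, so that the continuant polynomial is complete for formulas
under degenerations.  Lemma~\ref{l:ops} is a quantitative variant of
their idea, with powers of two as the only coefficients.  What is
added here is that long exponents make their limit a finite and
efficiently constructible input, that the result can be moved into the
smallest singular value, and the consequences listed above.  Numbers
with long exponents have been used to encode polynomials
in~\cite{Demmel-02,Allender-et-al-09}.  The relation between the
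exponents of singular values and optimal assignments is known from
max-plus algebra~\cite{DeSchutter-DeMoor-02,Hook-15}.  A different
hardness result for tridiagonal determinants, with intervals as the
elements, is presented in~\cite{Colbrook-Stepaniants-26}.

Section~\ref{s:2} fixes the model and collects auxiliary facts.  The
tridiagonal matrix is constructed in Section~\ref{s:3}, and the
consequences are derived in Section~\ref{s:4}.  Section~\ref{s:5}
lists what remains open.

\section{Floating-point considerations}\label{s:2}
A floating-point number is $x=2^ef$, with integers $e$ and $f$.  In
the long exponent model both are written in binary.  In the short
exponent model $e$ is written in unary, so it is bounded by the length
of the input.  Exponents are long unless stated otherwise, and all
inputs are exact.  The spectral norm is denoted by $\|\cdot\|$, and
$\lg=\log_2$.

For $\rho>1$, a \emph{$\rho$-approximation} of $\sigma\ge 0$ is a
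floating-point number in $[\sigma/\rho,\rho\sigma]$, of length
polynomial in that of the input.  To compute a quantity
\emph{accurately} means to find it with a relative error of at most
$2^{-t}$, where $t\ge 1$ is given in unary.  In both cases a zero has
to be returned exactly.  Quasi-polynomial time is
$2^{(\log\ell)^{O(1)}}$ for inputs of length $\ell$.

A \emph{formula} $\Phi$ is a rooted binary tree whose inner nodes are
additions and multiplications.  Its leaves are floating-point numbers,
or variables when so stated, and $-1$ among them provides subtraction.
All operations in a formula are exact, and the value of its root is
denoted by $\varphi$.  The size of a formula is the number of its
leaves.

\begin{lemma}\label{l:range}
  Let $\Phi$ have depth $d$, and let $w\ge 1$ be an integer such that
  every leaf is an integer multiple of $2^{-w}$, at most $2^w$ in
  magnitude.  With
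  \begin{equation}
    R=2^d(w+1),
    \label{e:R}
  \end{equation}
  the value of every node is an integer multiple of $2^{-R}$, at most
  $2^R$ in magnitude.
\end{lemma}
\begin{proof}
  By induction, a node of height $j$ is an integer multiple of
  $2^{-2^jw}$ and is at most $2^{2^j(w+1)-1}$ in magnitude.
\end{proof}

Note that $R$ has only $O(d+\log w)$ bits.  Two classical results on
formulas will be used.
\begin{itemize}
\item A formula of size $s$ can be converted in polynomial time into
  an equivalent one of depth $O(\log s)$, whose leaves are the
  original ones and the constants $0$ and $1$
  (Brent~\cite{Brent-74}).  This is called \emph{balancing}.
\item The characteristic polynomial of a matrix of order $n$ has
  logarithmic-space uniform division-free circuits of polynomial size
  and depth $O(\log^2n)$ (Berkowitz~\cite{Berkowitz-84}).  Unfolding
  them gives a formula for the determinant of depth $O(\log^2n)$, and
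  thus of size $n^{O(\log n)}$, that can be generated in the work
  space $O(\log^2n)$.
\end{itemize}
A matrix $G$ is \emph{$b$-banded} if $g_{ij}=0$ for $|i-j|>b$.  The
following fact is standard.

\begin{lemma}\label{l:band}
  For a fixed $b$, a formula of depth $O(\log n)$ for the determinant
  of a $b$-banded matrix of order $n$ can be generated in polynomial
  time.
\end{lemma}
\begin{proof}
  Build a permutation within the band row by row.  When the first $i$
  rows have been assigned, all columns up to $i-b$ must have been
  used, and no column beyond $i+b$.  The used columns in between form
  one of at most $4^b$ states.  Assigning the next row to a column $j$
  adds as many inversions as there are used columns beyond $j$, which
  depends on the state and $j$ only.  Therefore, the determinant is an
  element of a product of $n$ matrices of order $4^b$, with the
  elements $0$ and $\pm g_{ij}$.  Multiply them along a balanced tree.
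\end{proof}

\section{Evaluation of a formula by a tridiagonal matrix}\label{s:3}
The construction has three phases:
\begin{enumerate}
\item The leaves of the formula are written exactly as products of
  unit triangular matrices of order two, with signed powers of two off
  the diagonal.
\item These products are combined along the tree.  A multiplication is
  only approximated, with an error controlled by the choice of the
  exponents.
\item The final product is read as a three-term recurrence, i.e., as a
  tridiagonal matrix.  Two more rows and columns then isolate the
  result in its smallest singular value.
\end{enumerate}
They are the subjects of Sections~\ref{ss:3.1}, \ref{ss:3.2},
and~\ref{ss:3.3}.

\subsection{Words of order two}\label{ss:3.1}
Let
\begin{displaymath}
  U(x)=\begin{bmatrix}1&x\\0&1\end{bmatrix},\quad
  L(x)=\begin{bmatrix}1&0\\x&1\end{bmatrix},\quad
  J=\begin{bmatrix}0&-1\\1&\hphantom{-}0\end{bmatrix},\quad
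  D(\lambda)=\begin{bmatrix}\lambda&0\\0&1/\lambda\end{bmatrix}.
\end{displaymath}
A \emph{letter} is $U(\pm 2^e)$ or $L(\pm 2^e)$, and $e$ is its
exponent.  A \emph{word} is a finite sequence of letters.  The same
symbol denotes a word and the product of its letters.  Since
\begin{displaymath}
  J=U(-1)L(1)U(-1),\qquad
  D(\lambda)=U(\lambda)L(-1/\lambda)U(\lambda)J,
\end{displaymath}
$J$ is a word of three letters, and $D(2^e)$ is one of six.  Direct
multiplication gives
\begin{equation}
  \begin{gathered}
    U(x)U(y)=U(x+y),\qquad JU(x)J^{-1}=L(-x),\\
    D(\lambda)U(x)D(1/\lambda)=U(\lambda^2x).
  \end{gathered}
  \label{e:id}
\end{equation}
If the significand of a floating-point number $x$ has $p$ bits, the
first identity in~\eqref{e:id} writes $U(x)$ exactly as a word of at
most $p$ letters, one for each non-zero bit.

The inverse of a word is obtained by reversing it and negating the
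arguments.  A word $X$ has the determinant one, so
$X^{-1}=JX^TJ^{-1}$.  The same is true of any $X_0$ with
$\det X_0=1$, and therefore
\begin{equation}
  \|X^{-1}-X_0^{-1}\|=\|X-X_0^{}\|.
  \label{e:inv}
\end{equation}

\subsection{Addition and multiplication}\label{ss:3.2}
A word represents $x$ if it is close to $U(x)$.  A sum is represented
by concatenation.  For a product, both arguments are scaled down, so
that their product becomes the leading term of a commutator.  That
term is moved above the diagonal and scaled back up.  For words $X$
and $Y$, and a power of two $\theta$, define the word
$X\ast_{\theta}Y$ by
\begin{equation}
  \begin{gathered}
    X'=D(\theta^2)XD(\theta^{-2}),\qquad
    Y'=JD(\theta^2)Y^{-1}D(\theta^{-2})J^{-1},\\
    C=X'Y'(X')^{-1}(Y')^{-1},\qquad
    X\ast_{\theta}Y=D(\theta^{-4})U(-1/2)\,C\,U(1/2)D(\theta^4).
  \end{gathered}
  \label{e:star}
\end{equation}
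It contains $X$, $Y$, and their inverses once each, and $74$ other
letters.

\begin{lemma}\label{l:ops}
  Let $B\ge 1$, $|x|,|y|\le B$, and let $\theta\le 1/(4B)$ be a power
  of two.  If $\|X-U(x)\|\le\theta^{16}$ and
  $\|Y-U(y)\|\le\theta^{16}$, then
  \begin{equation}
    \|XY-U(x+y)\|\le\theta,\qquad
    \|X\ast_{\theta}Y-U(xy)\|\le\theta.
    \label{e:ops}
  \end{equation}
\end{lemma}
\begin{proof}
  Since $\|U(x)\|\le 1+|x|$, the first error is at most
  $2(1+B)\theta^{16}+\theta^{32}\le\theta$.

  Let $\eta=\theta^4$, $a=\eta x$, and $b=\eta y$.  Then
  $|a|,|b|\le\eta B\le 1/256$.  The similarity with $D(\theta^2)$
  enlarges a norm at most $1/\eta$ times, and $J$ is orthogonal.  Due
  to~\eqref{e:id} and~\eqref{e:inv}, the four factors of $C$ differ by
  at most $\eta^3$ from the respective factors of
  \begin{displaymath}
    C_0=U(a)L(b)U(-a)L(-b)=I+abS+
    \begin{bmatrix}a^2b^2&-a^2b\\ab^2&0\end{bmatrix},\qquad
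    S=\diag(1,-1).
  \end{displaymath}
  All eight factors have norms below $1.01$, so
  $\|C-C_0\|\le 4\cdot 1.01^3\eta^3\le 5\eta^3$.  The last matrix in
  $C_0$ has the norm at most $2\eta^3B^3$.  Thus,
  \begin{displaymath}
    C=I+\eta^2xyS+F,\qquad\|F\|\le 7\eta^3B^3.
  \end{displaymath}
  Let $P=D(1/\eta)U(-1/2)$, so that $X\ast_{\theta}Y=PCP^{-1}$.  It
  holds that
  \begin{displaymath}
    PSP^{-1}=\begin{bmatrix}1&\eta^{-2}\\0&-1\end{bmatrix},\qquad
    \|P\|\|P^{-1}\|\le\frac{9}{4}\eta^{-2}.
  \end{displaymath}
  Therefore, $X\ast_{\theta}Y=U(xy)+\eta^2xyS+PFP^{-1}$, and the
  second error in~\eqref{e:ops} is at most
  $\eta^2B^2+16\eta B^3\le 17\theta^4B^3\le 17\theta/64$.
\end{proof}

Algorithm~\ref{a:word} applies these two operations recursively.

\begin{algorithm}[hbtp]
  \caption{$\word(v,\theta)$: a word representing the node $v$ with an error of at most $\theta$.}\label{a:word}
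  \begin{algorithmic}[1]
    \IF{$v$ is a leaf with the value $x$}
    \RETURN{the exact word for $U(x)$ from Section~\ref{ss:3.1}}
    \ENDIF
    \STATE{$X=\word(\text{left child of }v,\theta^{16});\quad Y=\word(\text{right child of }v,\theta^{16})$}
    \IF{$v$ is an addition}
    \RETURN{$XY$}
    \ELSE[a multiplication, see~\eqref{e:star}]
    \RETURN{$X\ast_{\theta}Y$}
    \ENDIF
  \end{algorithmic}
\end{algorithm}

\begin{corollary}\label{c:word}
  Let $\Phi$ have depth $d$ and significands of at most $p$ bits, let
  $R$ be as in~\eqref{e:R}, and let $h\ge R+2$ be an integer.  Then
  $W=\word(\text{root},2^{-h})$ satisfies $\|W-U(\varphi)\|\le 2^{-h}$.
  Its length does not depend on $h$ and is at most $4^d(p+25)$.  The
  exponents of its letters are at most $16^dh$ in magnitude.
\end{corollary}
\begin{proof}
  Let $B=2^R$.  At the distance $j$ from the root,
  $\theta=2^{-16^jh}\le 1/(4B)$, so the error bound follows from
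  Lemmas~\ref{l:range} and~\ref{l:ops} by induction from the leaves.
  The greatest length $\ell_j$ of a word for a node of height at most
  $j$ obeys $\ell_0\le p$ and $\ell_j\le\max\{p,4\ell_{j-1}+74\}$,
  which gives $\ell_d\le 4^d(p+25)$.  The exponents coming from the
  leaves are at most $w$ in magnitude, and those from~\eqref{e:star}
  at most $4\cdot 16^{d-1}h$.
\end{proof}

\subsection{The tridiagonal matrix}\label{ss:3.3}
The main result can now be stated.

\begin{theorem}\label{t:univ}
  Let $\Phi$ have the value $\varphi$, depth $d$, and significands of
  at most $p$ bits.  Let $R$ be as in~\eqref{e:R}, and let an integer
  $k\ge 0$ be given in binary.  There are a matrix $T\in\mathcal{T}$
  and a positive integer $\gamma$ such that
  \begin{equation}
    \bigl|2^{\gamma}\det T-\varphi\bigr|\le 2^{-k},\qquad
    \bigl|2^{2\gamma}\smin(T)-|\varphi|\bigr|\le 2^{-k}.
    \label{e:univ}
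  \end{equation}
  The order of $T$ is $n\le 4^{d+1}(p+27)$ and does not depend on $k$.
  The exponents in $T$ are at most $\gamma=O(16^dn(R+k))$ in
  magnitude.  If $\ell$ is the length of the input, $T$ and $\gamma$
  can be computed in the work space $O(d+\log\ell)$, and hence in time
  polynomial in $2^d$ and $\ell$.  After balancing, the time is
  polynomial in $\ell$.
\end{theorem}
\begin{proof}
  Let $h=R+k+2$, $\theta=2^{-h}$, and $B=2^R$, so that
  $4\theta B=2^{-k}\le 1$.  Take $W$ from Corollary~\ref{c:word}.

  \emph{The recurrence.}  Let
  $Q(a)=\left[\begin{smallmatrix}a&-1\\1&\hphantom{-}0\end{smallmatrix}\right]$.
  Since $Q(0)=J$, $J^{-1}=J^3$, and
  \begin{displaymath}
    U(a)=Q(a)J^3,\qquad L(a)=JQ(-a)J^2,
  \end{displaymath}
  substituting for each letter gives
  $JWJ^{-1}=Q(a_N)\cdots Q(a_1)$.  Here, every $a_i$ is zero or a
  signed power of two, and $4\le N\le 4^{d+1}(p+25)+4$.  The
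  determinants $K_j=\det T(a_1,\ldots,a_j)$ satisfy
  $K_j=a_jK_{j-1}-K_{j-2}$, with $K_0=1$ and $K_{-1}=0$.  Therefore,
  $(K_N,K_{N-1})^T$ is the first column of $JWJ^{-1}$.  That matrix is
  within $\theta$ of $L(-\varphi)$, so
  \begin{equation}
    |K_N-1|\le\theta,\qquad|K_{N-1}+\varphi|\le\theta.
    \label{e:K}
  \end{equation}

  Let $T_0=T(a_1,\ldots,a_N)$ and $E=16^dh$.  From $K_N\ge 3/4$ and
  $\|T_0\|\le 2^{E+1}$ it follows that
  \begin{displaymath}
    \|T_0^{-1}\|\le\|T_0^{}\|^{N-1}/K_N\le\Lambda,\qquad
    \Lambda=2^{2EN}.
  \end{displaymath}
  For the last diagonal element $g=K_{N-1}/K_N$ of $T_0^{-1}$,
  \eqref{e:K} implies
  \begin{equation}
    |g+\varphi|\le\tfrac{4}{3}\theta(1+B)\le 3\theta B,\qquad
    |g|\le\min\{2B,\Lambda\}.
    \label{e:g}
  \end{equation}
  Now define
  \begin{displaymath}
    \gamma=2EN+h+5,\quad\Gamma=2^{\gamma},\quad
    \zeta=\Lambda/\Gamma=\theta/32,\qquad
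    T=T(a_1,\ldots,a_N,\Gamma,1/\Gamma).
  \end{displaymath}
  The claims on the order $n=N+2$ and on the exponents follow.

  \emph{The determinant.}  Two more steps of the recurrence give
  \begin{displaymath}
    \det T=(\Gamma K_N-K_{N-1})/\Gamma-K_N=-K_{N-1}/\Gamma,
  \end{displaymath}
  so the first inequality in~\eqref{e:univ} is a consequence
  of~\eqref{e:K}.

  \emph{The smallest singular value.}  Let $\mathbf{e}_N$ be the last
  column of the identity of order $N$.  Eliminate symmetrically in $T$
  with the pivot $\Gamma$.  There are two multipliers, both equal to
  $1/\Gamma$, and the Schur complement on the indices
  $1,\ldots,N,N+2$ is
  \begin{displaymath}
    \begin{bmatrix}
      T_1&-\mathbf{e}_N^{}/\Gamma\\
      -\mathbf{e}_N^T/\Gamma&0
    \end{bmatrix},\qquad
    T_1=T_0-\mathbf{e}_N^{}\mathbf{e}_N^T/\Gamma,\quad
    \|T_1^{-1}\|\le\frac{\Lambda}{1-\zeta}\le 2\Lambda.
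  \end{displaymath}
  Next, eliminate with the block pivot $T_1$.  The vector of
  multipliers has the norm at most $2\zeta$.  By the Sherman--Morrison
  formula, the last pivot is
  \begin{equation}
    \delta=-\frac{\mathbf{e}_N^TT_1^{-1}\mathbf{e}_N^{}}{\Gamma^2}
    =-\frac{g}{\Gamma^2(1-g/\Gamma)}.
    \label{e:delta}
  \end{equation}
  Together, the two steps give
  \begin{displaymath}
    T=M\Delta M^T,\quad\Delta=\diag(T_1,\Gamma,\delta),\qquad
    \|M-I\|\le(1+\sqrt{2}/\Gamma)(1+2\zeta)-1\le 3\zeta.
  \end{displaymath}
  Since $|\delta|\le 2\Lambda/\Gamma^2\le 1/(2\Lambda)\le\smin(T_1)$
  and $|\delta|\le\Gamma$, it holds that $\smin(\Delta)=|\delta|$.
  Hence,
  \begin{displaymath}
    (1-3\zeta)^2|\delta|\le\smin(T)\le(1+3\zeta)^2|\delta|.
  \end{displaymath}
  Now use~\eqref{e:g}, \eqref{e:delta}, and
  $|g|/\Gamma\le\zeta\le 1/32$ to obtain
  \begin{displaymath}
    \bigl|\Gamma^2\smin(T)-|g|\bigr|\le 8\zeta|g|\le\theta B,\qquad
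    \bigl|\Gamma^2\smin(T)-|\varphi|\bigr|\le 4\theta B=2^{-k}.
  \end{displaymath}

  \emph{The cost.}  The letters of $W$ can be produced one at a time,
  in either direction, without storing any word.  For each level of
  the recursion it suffices to keep the current position
  in~\eqref{e:star}, or in the concatenation, and whether the word is
  inverted.  This takes $O(d)$ bits, in addition to a constant number
  of pointers and counters of $O(d+\log\ell)$ bits.  Each exponent is
  obtained by a constant number of additions and multiplications of
  binary integers, which need logarithmic space.
\end{proof}

Since a non-zero $\varphi$ is at least $2^{-R}$ in magnitude, the
absolute error in~\eqref{e:univ} can be turned into a relative one.

\begin{corollary}\label{c:est}
  With one call to a $2$-approximation of $\smin$ on $\mathcal{T}$,
  and in polynomial time otherwise, it can be decided whether the
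  value of a formula is zero, and a $4$-approximation of its magnitude
  can be found.
\end{corollary}
\begin{proof}
  Balance the formula and apply Theorem~\ref{t:univ} with $k=R+4$.
  Let $A$ be $2^{2\gamma}$ times the returned approximation.  If
  $\varphi=0$, then $A\le 2^{-R}/8$.  Else, by Lemma~\ref{l:range},
  $15/32\le A/|\varphi|\le 17/8$, and in particular $A>2^{-R}/4$.
\end{proof}

\section{The complexity of high relative accuracy}\label{s:4}
\subsection{Equivalent problems}\label{ss:4.1}
Theorem~\ref{t:equiv} shows that a rough estimate of one singular
value on $\mathcal{T}$ already carries the full difficulty of accurate
evaluation.

\begin{theorem}\label{t:equiv}
  Fix $b\ge 1$.  In the long exponent model the following problems are
  equivalent under deterministic polynomial-time Turing reductions:
  \begin{enumerate}
  \item[(a)] find a $2$-approximation of $\smin(T)$ for
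    $T\in\mathcal{T}$;
  \item[(b)] find the sign of $\det T$ for $T\in\mathcal{T}$;
  \item[(c)] find the sign of the value of a formula;
  \item[(d)] compute accurately the value of a formula;
  \item[(e)] compute accurately the determinant of a $b$-banded
    matrix;
  \item[(f)] compute accurately all singular values of a $b$-banded
    matrix.
  \end{enumerate}
  Computing accurately the determinant and all singular values of a
  general matrix of order $n$ reduces to each of them in time
  $n^{O(\log n)}$ times a polynomial in the length of the input.
\end{theorem}
\begin{proof}
  \emph{From (a) to (c).}  Apply Corollary~\ref{c:est}.  If
  $\varphi\ne 0$, let $A$ be the $4$-approximation of $|\varphi|$.
  Then,
  \begin{displaymath}
    \varphi>0\implies|\varphi+A|\ge\tfrac{5}{3}|\varphi-A|,\qquad
    \varphi<0\implies|\varphi-A|\ge\tfrac{5}{3}|\varphi+A|.
  \end{displaymath}
  Since $(5/3)^6>16$, comparing the $4$-approximations of the formulas
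  $(\Phi+A)^6$ and $(\Phi-A)^6$ reveals the sign of $\varphi$.

  \emph{From (b) to (c).}  Balance $\Phi$ and let $R$ be as
  in~\eqref{e:R}.  The numbers $\varphi\pm 2^{-R-1}$ are at least
  $2^{-R-1}$ in magnitude, and their signs determine that of
  $\varphi$.  Theorem~\ref{t:univ}, applied to the two corresponding
  formulas with $k=R+2$, gives two determinants with those signs.

  \emph{From (c) to (d), (e), and (b).}  A non-zero $|\varphi|$ is
  located by a binary search among the numbers in $[2^{-R},2^R]$ with
  significands of $t+1$ bits.  This takes $O(t+\log R)$ comparisons,
  each of which is an instance of (c).  By Lemma~\ref{l:band}, (d)
  solves (e), and (e) solves (b).

  \emph{From (c) to (f) and (a).}  Let the elements of $G$ be integer
  multiples of $2^{-w}$, at most $2^w$ in magnitude.  Then
  $\sigma_1\le n2^w$.  If $G$ has the rank $r$, the product of its $r$
  non-zero singular values is not less than the magnitude of any minor
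  of order $r$, so it is at least $2^{-wr}$.  Thus, those singular
  values lie in $[2^{-R'},2^{R'}]$, where $R'=n(2w+n)$.

  Let $\Delta_j(\tau)$ be the leading principal minor of order $j$ of
  $\tau I-G^TG$.  This matrix is $2b$-banded, so by Lemma~\ref{l:band}
  the sign of $\Delta_j(\tau)$ is an instance of (c).  Call $\tau$
  regular if no $\Delta_j(\tau)$ vanishes.  For a regular $\tau$, the
  number of sign changes in $1,\Delta_1(\tau),\ldots,\Delta_n(\tau)$
  equals the number of $\sigma_i^2$ above $\tau$, by Sylvester's law
  of inertia.  Since $\Delta_j$ is a monic polynomial of degree $j$,
  one of any $n^2+1$ points is regular.

  Consider the grid of the numbers in $[2^{-2R'-1},2^{2R'+1}]$ with
  significands of $t+2$ bits.  For each $i$, search it for
  $\sigma_i^2$ by bisection.  When a grid point is probed, replace it
  by the first regular one among $n^2+1$ fixed points between it and
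  its successor, which needs $O(\log n)$ more bits.  After
  $O(t+\log R')$ probes, either $\sigma_i^2$ is found to be below
  $2^{-2R'}$, and so is zero, or it is enclosed between two numbers
  whose ratio is at most $(1+2^{-t-1})^2$.  A rounded square root then
  gives $\sigma_i$ with a relative error of at most $2^{-t}$.
  Finally, (f) with $t=1$ solves (a).

  For a general matrix, replace Lemma~\ref{l:band} in the last two
  parts by the formulas of size $n^{O(\log n)}$ from
  Section~\ref{s:2}.
\end{proof}

\begin{corollary}\label{c:qp}
  In the long exponent model, the singular values of all square
  matrices can be computed accurately in quasi-polynomial time if and
  only if a $2$-approximation of $\smin$ on $\mathcal{T}$ can be found
  in quasi-polynomial time.
\end{corollary}

Bordering $T$ with a zero first column and a zero last row gives an
upper triangular matrix with three diagonals, which has the singular
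values of $T$ and one more zero.  Triangular form therefore does not
help.  Two adjacent diagonals can be handled in polynomial
time~\cite{Demmel-02}, while three are universal.

\subsection{Sequential algorithms}\label{ss:4.2}
Let the leaves of a formula now be integers and variables
$x_1,\ldots,x_m$.  \emph{Identity testing} asks if it computes the
zero polynomial.  This problem is easy with randomness, but no
deterministic polynomial-time algorithm for it is known.  Kabanets and
Impagliazzo~\cite{Kabanets-Impagliazzo-04} proved that such an
algorithm would imply that
$\mathsf{NEXP}\not\subseteq\mathsf{P}/\mathsf{poly}$, or that the
permanent has no arithmetic formulas of polynomial size.

\begin{theorem}\label{t:seq}
  If a $2^{2^n}$-approximation of $\smin(T)$, for $T\in\mathcal{T}$ of
  order $n$, can be found in deterministic polynomial time, then
  identity testing of formulas can be done in deterministic polynomial
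  time.  Furthermore, let a formula compute a non-zero polynomial, and
  let $u\in\mathbb{Z}^m$ be given in binary.  Then a monomial
  $x^{\alpha}$ of that polynomial which maximizes $u^T\alpha$ can be
  found in polynomial time with one call to a $2$-approximation of
  $\smin$ on $\mathcal{T}$.
\end{theorem}
\begin{proof}
  Let the formula have the size $s$, which bounds the degree.  The sum
  of the magnitudes of the coefficients is at most the product of
  $2\max\{1,|y|\}$ over all leaves $y$, with the variables counted as
  ones.  Hence it is at most $2^{c/4}$, for an integer $c\ge 16$
  polynomial in the length of the formula.  Use the Kronecker
  substitution
  \begin{displaymath}
    x_i=2^{cz_i},\qquad z_i=(s+1)^mu_i+(s+1)^{i-1},
  \end{displaymath}
  whose exponents have polynomially many bits.  For
  $\alpha\in\{0,\ldots,s\}^m$, the division of $z^T\alpha$ by
  $(s+1)^m$ has the quotient $u^T\alpha$, and the remainder whose
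  digits in the radix $s+1$ are $\alpha$.  If the polynomial is not
  zero, exactly one of its monomials thus attains the maximum $Z$ of
  $z^T\alpha$, and it maximizes $u^T\alpha$.  Its coefficient is a
  non-zero integer, while all other terms add up to at most
  $2^{c/4}2^{c(Z-1)}$ in magnitude.  Therefore,
  \begin{equation}
    2^{cZ-1}\le|\varphi|\le 2^{cZ+c/4}.
    \label{e:lead}
  \end{equation}
  For the $4$-approximation $A$ from Corollary~\ref{c:est}, the
  integer nearest to $(\lg A)/c$ is $Z$.  This proves the second
  claim.

  For the first one take $u=0$.  Then $\varphi$ is an integer, and
  by~\eqref{e:lead} it vanishes only for the zero polynomial.  Balance
  the formula, find the order $n$ in Theorem~\ref{t:univ}, and set
  $k=2^{n+1}+3$, which has $O(n)$ bits.  A $2^{2^n}$-approximation of
  $\smin(T)$, multiplied by $2^{2\gamma}$, is at most $2^{-2^n-3}$ if
  $\varphi=0$, and at least $2^{-2^n-1}$ otherwise.
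\end{proof}

A refutation of Demmel's conjecture by a deterministic algorithm, even
for $\mathcal{T}$ alone, would thus prove new circuit lower bounds.

The second claim of Theorem~\ref{t:seq} also bears on randomized
algorithms.  For example, let some edges of a bipartite graph be red,
and form the matrix with $x_{ij}y$ for a red edge, $x_{ij}$ for any
other edge, and zeros elsewhere.  The monomials of the coefficient of
$y^r$ in its determinant are the perfect matchings with exactly $r$
red edges.  By interpolation, an integer multiple of that coefficient
has a formula of size $n^{O(\log n)}$.  A polynomial-time
$2$-approximation on $\mathcal{T}$ would therefore find the heaviest
such matching in quasi-polynomial time, for weights given in binary.
The classical algebraic algorithm~\cite{Mulmuley-et-al-87} needs them
in unary.

In contrast, detecting an exact zero is easy with randomness, by
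Sch\"onhage's argument~\cite{Schonhage-79}.  The integer
$2^{wn}\det G$ has at most $n(2w+n)$ prime factors unless it is zero,
and it can be computed in polynomial time modulo a random prime with
polynomially many bits.  The further conjecture from~\cite{Demmel-02},
that testing singularity is $\mathsf{NP}$-hard, can thus hold only if
$\mathsf{NP}\subseteq\mathsf{BPP}$.

\subsection{Parallel algorithms}\label{ss:4.3}
The class $\NC$ consists of the problems solvable in polylogarithmic
parallel time with polynomially many processors.  It is contained in
the class $\polyL$ of the problems solvable in polylogarithmic work
space, which corresponds to polylogarithmic parallel time with no
bound on the number of processors~\cite{Borodin-77}.  An approximation
problem belongs to either class if some valid answer can be produced
within its bounds.

Consider a bipartite graph on the rows and the columns of a square
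array.  Scan its edges row by row, from left to right, and accept each
edge that shares no vertex with those already accepted.  This gives
the \emph{greedy matching}.  Deciding if it covers a given column is
complete for $\CC$, the class of problems reducible to the evaluation
of comparator circuits~\cite{Mayr-Subramanian-92,Cook-et-al-14}.  The
stable marriage problem is also complete for it.  It is conjectured
that $\CC\not\subseteq\NC$~\cite{Cook-et-al-14}.  The assumption
$\CC\not\subseteq\polyL$ is stronger, and no algorithm contradicting
it is known.

\begin{theorem}\label{t:par}
  With short exponents, computing accurately all singular values of a
  square matrix is in $\NC$.  With long exponents the following holds.
  \begin{enumerate}
  \item[(a)] Finding a $2$-approximation of $\smin(G)$ is $\CC$-hard
    under logarithmic-space reductions, even if all elements of $G$
    are positive powers of two.  It is thus not in $\NC$ unless
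    $\CC\subseteq\NC$.
  \item[(b)] Finding a $2$-approximation of $\smin(T)$ for
    $T\in\mathcal{T}$ is not in $\polyL$, and thus not in $\NC$,
    unless $\CC\subseteq\polyL$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  The first claim combines known results.  With short exponents,
  $2^wG$ is an integer matrix with elements of polynomial length.  The
  characteristic polynomial of its Gram matrix can be computed in
  $\NC$~\cite{Berkowitz-84}, and so can the roots of an integer
  polynomial, to polynomially many bits~\cite{Neff-94}.  That many
  bits suffice, due to the bound $2^{-R'}$ from the proof of
  Theorem~\ref{t:equiv}.

  For (a), let the graph have $n$ rows and $n$ columns, and let $v$ be
  the given column.  By adding isolated vertices it can be assumed
  that the column $v$ contains $z\ge 1$ non-edges.  Rank all $n^2$
  positions of the array.  The edges come first, in their scanning
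  order, then the non-edges outside of the column $v$, and finally the
  $z$ non-edges in it.  Let $c$ be the least power of two not below
  $n^2+2n+8$, and give the position of rank $j$ the element
  \begin{equation}
    2^{cw_j},\qquad w_j=2^{n^2-j},\quad 1\le j\le n^2.
    \label{e:G}
  \end{equation}
  The resulting matrix $G$ is computable in logarithmic space.  Such
  weights are the usual way to turn a greedy matching into a heaviest
  one (see~\cite{Greenlaw-et-al-95} for background).

  Scanning all positions greedily by rank selects $n$ of them, in
  distinct rows and columns.  Let $g_1>\cdots>g_n$ be their elements.
  The selected edges form the greedy matching of the graph, so
  \begin{equation}
    v\text{ is covered}\implies g_n\ge 2^{c2^z},\qquad
    v\text{ is not covered}\implies g_n\le 2^{c2^{z-1}}.
    \label{e:gap}
  \end{equation}

  Fix $1\le k\le n$.  Let $\Pi$ be the set of the first $k$ selected
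  positions, and $\Pi'$ any other set of $k$ positions in distinct
  rows and columns.  The position of the least rank at which they
  differ belongs to $\Pi$.  Indeed, if it belonged to $\Pi'$, it would
  be preceded by fewer than $k$ selected positions, all of them in
  $\Pi'$ and thus compatible with it, so it would have been selected
  next.  Since $w_j$ exceeds the sum of all later weights, the product
  of the elements on $\Pi'$ is at most $2^{-c}g_1\cdots g_k$.

  The matrix of all minors of $G$ of order $k$ has the norm
  $\sigma_1\cdots\sigma_k$.  The expansions of those minors contain at
  most $2^{n^2}$ terms in total, and one of them is
  $\pm g_1\cdots g_k$.  Therefore,
  \begin{equation}
    \left|\frac{\sigma_1\cdots\sigma_k}{g_1\cdots g_k}-1\right|\le 2^{n^2-c}\le 2^{-8},\qquad
    \left|\frac{\sigma_k}{g_k}-1\right|\le 2^{-6},
    \label{e:sg}
  \end{equation}
  where the second inequality follows from the first one for $k$ and
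  $k-1$.  The two bounds in~\eqref{e:gap} differ by a factor of at
  least $2^c$, so a $2$-approximation of $\sigma_n$ tells them apart.

  For (b), \eqref{e:sg} with $k=n$ shows that
  $|\det G|=2^{cZ}(1+\epsilon)$, where $|\epsilon|\le 2^{-8}$ and $Z$
  is the sum of the weights of the selected positions.  The column $v$
  is covered if and only if the last $z$ bits of $Z$ are zero.  Apply
  Theorem~\ref{t:univ} with $k=1$ to the formula of depth
  $O(\log^2n)$ for $\det G$.  A $2$-approximation of $\smin(T)$,
  multiplied by $2^{2\gamma}$, is a $4$-approximation $A$ of
  $|\det G|$.  Since $c\ge 16$, $Z$ is the integer nearest to
  $\lfloor\lg A\rfloor/c$.

  The formula and $T$ have descriptions of length $n^{O(\log n)}$, and
  both are generated in the work space $O(\log^2n)$.  An algorithm for
  $\smin(T)$ that needs polylogarithmic space in the length of its
  input thus needs $(\log n)^{O(1)}$ space.  Composing these steps,
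  with every intermediate bit recomputed when it is needed, decides a
  $\CC$-complete problem in polylogarithmic space.
\end{proof}

The hardness in (a) is not caused by ill-conditioning.  Multiply the
elements of $G$ by arbitrary factors from $[1/2,2]$.  The ratio of any
two terms of the minors of a given order changes at most $4^n$ times,
which the choice of $c$ allows for.  The final bounds
in~\eqref{e:sg} therefore still hold, with the perturbed $g_k$, so
each singular value stays within $2\%$ of one fixed element.  The
matrix~\eqref{e:G} is easy for a sequential method, which only has to
find those elements.

\section{Conclusions and future work}\label{s:5}
Over an unbounded exponent range, the step from two diagonals to three
is the whole step from easy to universal.  A method that estimates the
smallest singular value of every tridiagonal matrix, at a cost
polynomial in the order and in the width of the exponent field, would
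evaluate every formula accurately.  It would also find the singular
values of every matrix in quasi-polynomial time.

For the parallel SVD envisaged in~\cite{Novakovic-24},
Theorem~\ref{t:par} sets a limit that no kernel of order two and no
pivot strategy can remove.  Unless $\CC\subseteq\NC$, no method with
polynomial work is relatively accurate on all general matrices over an
unbounded exponent range and runs in polylogarithmic time.  The
theorem does not exclude methods with a number of parallel steps
polynomial in $n$, such as the Kogbetliantz sweeps.

Three questions remain.  The first is Demmel's conjecture itself, for
which it now suffices to study the matrices~\eqref{e:T}.  The second
is whether the quasi-polynomial overhead for general matrices can be
made polynomial.  The third is whether $\CC$-hardness can be
strengthened to $\mathsf{P}$-hardness.

\backmatter
\end{document}
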